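# Adaptive Data Placement With One Spare Chunk: Polylogarithmic Regret per Change Under Independent Latencies

Claude

*Autonomous unpublished manuscript*

***Abstract*—An erasure-coded storage system must learn which cloud nodes to contact while their latencies change. We show that requesting one spare chunk, in any fixed positive fraction of time slots, removes the square-root cost of this learning. The benchmark knows all latency distributions and selects the best feasible set in every slot, but has no spare. Latencies are assumed bounded and independent across nodes and slots, and all requested latencies are observed. Prices enter as constraints, and the spare is not charged. With $N$ nodes, $T$ slots and an unknown number $\gamma$ of nearly stationary periods, our policy has regret $O(\kappa N\gamma\ln^4(NT))$. Here feasible sets have at most $n$ nodes and the code has dimension $k$, with $\kappa=3(n-k+1)$ for maximum distance separable (MDS) codes and $\kappa=2nk^2$ for arbitrary linear codes. For MDS codes, $N\ge48n$, $\gamma\ge2$ and long horizons, this is worst-case optimal up to logarithmic factors, whereas the regret without a spare is $\Omega(\sqrt{N\gamma T})$ already for $n=k$. For unconstrained MDS placement with $n=k$, the spare also removes an NP-hardness barrier: a polynomial-time policy loses only a further factor $k$. Independence is necessary, since with correlated nodes even $k-1$ spares leave regret $\Omega(\sqrt T)$.**

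***Index Terms*—Combinatorial bandits, data placement, erasure codes, non-stationary environments, redundant requests.**

## I. Introduction

### A. Motivation and Challenges

Multi-cloud storage encodes each object into chunks held by different providers. An access ends only when enough chunks have arrived, so a single slow node can delay it. Li et al. [1] formulated the choice of nodes as a non-stationary combinatorial bandit problem. They state a regret bound $O(n\sqrt{T\gamma_T\ln T})$, assuming that the number $\gamma_T$ of changes is known and that no change is too small.

The square root cannot be avoided in that formulation. However, a coded system has an option that the formulation omits: it can request one more chunk and finish as soon as the object is decodable. Redundant requests are a standard remedy for stragglers [2], [3]. We ask whether one such request also compensates for not knowing the network.

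Contacting two complete placements would hedge between them, but it doubles the traffic. A single chunk repairs only one straggler, while the chosen placement and the best one may have no node in common. The same chunk must also detect changes at all the unused nodes. These are the two challenges.

### B. Our Contributions

In the model of Section IV, one chunk meets both challenges. The conclusion resembles the theorem of Bulow and Klemperer [4], in which one more bidder replaces knowledge of a distribution. Our contributions are the following.

- We give a policy with regret $O(\kappa N\gamma\ln^4(NT)/\rho^2)$ that uses a spare with probability at most $\rho$ per slot (Theorem 1). For independent latencies, this holds for every linear code and every sequence of feasible families. The policy needs neither $\gamma$ nor a minimum size of change.
- We prove the inequality behind this bound (Lemma 1). After the benefit of the spare is counted, the loss from estimation error is quadratic in that error.
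- For unconstrained MDS placement with $n=k$ and fixed $\rho$, we give a polynomial-time policy with regret $O(kN\gamma\ln^4(NT))$. Without a spare, no polynomial-time policy has regret $N^{O(1)}T^{1-\Omega(1)}$ unless NP = RP (Theorem 2).
- We prove lower bounds that match Theorem 1 up to logarithms for MDS codes and fixed $\rho$, when $N\ge48n$, $\gamma\ge2$ and $T\ge(n-k+1)^2N\gamma$ (Theorem 3). We also show that independence cannot be dropped (Theorem 4).

Section II reviews related work, and Section III studies an example. Section IV defines the problem. Section V presents the policy and its guarantees, Section VI gives the lower bounds, and Section VII concludes. All proofs are in the appendices.

## II. Related Work

### A. Data Placement and Redundant Requests

EC-Cache [3] reads additional coded chunks to avoid stragglers. Queueing studies [5], [6] analyze when redundancy lowers latency under a specified service model. Our question is how redundancy changes the cost of learning.

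Offline node selection is related to choosing random variables so as to optimize an expected order statistic [7], [8]. Eppstein and Lueker [7] left open the complexity of minimizing the expected maximum for unbounded support size. Our hardness reduction encodes edges as latency levels, as Mehta et al. [8] do for maximizing the expected maximum.

### B. Combinatorial, Non-Stationary and Probing Bandits

Chen et al. [9] handle general monotone rewards through optimistic distribution functions. Auer et al. [10] adapt to an unknown number of changes by rechecking arms at random scales and restarting after inconsistent observations. Related guarantees for semi-bandits and other models appear in [11], [12]. We borrow the optimism of [9] and the rechecking of [10]. All these works have square-root worst-case regret.

The closest work concerns bandits with probing. Bhaskara et al. [13] showed that receiving the better of two arms gives logarithmic regret against the best single arm. Guan [14] obtained the exact order. The idea that a probing surplus pays for learning comes from this line. Falck and Orton [15] compete with the best fixed set for submodular rewards by multiplying the budget by about $\ln^2T$. Table I compares the guarantees.

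**TABLE I. Comparison of guarantees**

| Work | Benchmark | Environment | Extra requests | Regret |
|---|---|---|---|---|
| [1] | Best placement per slot | Known $\gamma_T$ | None | $O(n\sqrt{T\gamma_T\ln T})$, as stated |
| [9] | Best set | Stationary, independent | None | $\tilde O(\sqrt{nNT})$ |
| [15] | Best fixed set | Adversarial, full feedback | About $n\ln^2T$ | $O(n\ln T\ln N)$ |
| [13] | Best single arm | Stationary, independent | One | $O(N^2\ln T)$ |
| [14] | Best fixed single arm | Stationary or adversarial | One | $\Theta(\min\{T,N\})$ |
| This paper | Best feasible set per slot | Unknown changes, independent | At most one | $\tilde O(\kappa N\gamma)$, fixed $\rho$ |

Two features distinguish our problem.

- The benchmark is a set of complementary nodes. Decoding is not submodular in the contacted set, and one spare cannot cover a competing placement.
- The benchmark changes with both the network and the workload.

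In the stationary case $n=k=1$, the bound of [14] is sharper than ours and needs less feedback.

## III. Motivating Study

Suppose that any two of four chunks decode an object. Nodes 1 and 2 always take time $c$. Nodes 3 and 4 independently take time 0 or 1 with equal probability, so the pair $\{3,4\}$ has expected latency $3/4$.

*Observation 1:* Mean latencies do not determine the best placement. For $1/2<c<3/4$, ranking by means, as the index of [1] does at equal prices, selects the inferior pair $\{3,4\}$.

*Observation 2:* A close decision comes with a useful spare. At $c=3/4$ the two pairs tie, and nearby instances are hard to distinguish. Adding node 1 to $\{3,4\}$ lowers the expected latency to $5/8$. Adding node 3 to $\{1,2\}$ gains nothing.

*Discussion:* A policy should estimate whole distributions, and it should favor placements that a spare can improve. Our analysis shows that this works in general. Whenever a close comparison is sensitive to estimation error, one of the two placements gains enough from a spare to pay for that error.

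## IV. System Modelling and Problem Formulation

### A. Multi-Cloud System Overview

There are $N\ge2$ nodes and $T\ge2$ slots. Put $\lambda=\ln(NT)$. Node $i$ has latency $X_{i,t}\in[0,1]$ in slot $t$. These variables are mutually independent. Their distribution functions $F_{i,t}$ are unknown, arbitrary and fixed in advance. A *profile* is a tuple $F=(F_1,\ldots,F_N)$ of distribution functions.

### B. Data Placement Modelling

Fix $1\le k\le n$. Each slot begins with a request, which may depend on all earlier decisions and observations. The request specifies two things.

*Code:* Node $i$ has a vector $v_i\in\mathbb F^k$, over some field $\mathbb F$, that describes its chunk. The vector is zero if the node has no chunk of the object.

*Feasible Placements:* A nonempty family $\mathcal S_t$ lists the permitted sets, each with at most $n$ nodes. It can express price budgets, fault tolerance and availability.

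The latency $L(A)$ of a set $A$ is the least $x$ such that $\{v_i:i\in A,\ X_{i,t}\le x\}$ spans $\mathbb F^k$. It equals 1 if there is no such $x$. Write
$$\ell_F(A)=\mathbb E_F L(A),\qquad g_F(S,j)=\ell_F(S)-\ell_F(S+j),$$
where $S+j=S\cup\{j\}$. Thus $g_F(S,j)\ge0$ is the *gain* from the spare $j$.

A request is *MDS* if feasible sets use only nodes with nonzero vectors, and any $k$ such nodes have independent vectors. Then $L$ is the $k$th smallest latency. The request is also *unconstrained* if all $n$-sets of these nodes are feasible. The maximum-latency model of [1], for reads or writes, is the MDS case $n=k$. We put
$$\kappa=\begin{cases}3(n-k+1),&\text{if all requests are MDS},\\2nk^2,&\text{otherwise.}\end{cases}$$

### C. Problem Formulation

In slot $t$, a policy selects $S_t\in\mathcal S_t$ and contacts a set $A_t$, which is $S_t$ together with at most one spare node. A node with zero vector may be contacted for measurement. The latencies of all nodes in $A_t$ are observed before the next slot. With $F_t=(F_{1,t},\ldots,F_{N,t})$, the regret is
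$$R(T)=\mathbb E\sum_{t=1}^T\Big(L(A_t)-\min_{S\in\mathcal S_t}\ell_{F_t}(S)\Big).$$

The spare is not subject to the constraints, and its price is not part of the regret. We limit its frequency instead. Unlike [1], we treat prices as constraints rather than as an additive term, and we do not model migration.

## V. Placement Strategy Under a Non-Stationary Environment

### A. Non-Stationary Environment

We call $\arcsin\sqrt{F_i(x)}$ the *angle* of node $i$ at level $x$. Define
$$d(F_i,G_i)=\sup_x\big|\arcsin\sqrt{F_i(x)}-\arcsin\sqrt{G_i(x)}\big|.$$
An interval $I$ of slots is *calm* if $d(F_{i,t},F_{i,\min I})\le|I|^{-1/2}$ for all $i$ and all $t\in I$. Let $\gamma$ be the least number of calm intervals that partition the horizon. If the distributions change $\gamma_T$ times, then $\gamma\le\gamma_T+1$.

Gradual drift is covered as well. Let $V=\sum_{t<T}\max_i d(F_{i,t},F_{i,t+1})$, and extend each calm interval until one more slot would make it non-calm. Every resulting interval $I$ except the last accounts for variation $V_I>(2|I|)^{-1/2}$. Summing $1\le V_I^{2/3}(2|I|)^{1/3}$ and applying Hölder's inequality gives
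$$\gamma\le1+V^{2/3}(2T)^{1/3}.\tag{1}$$

### B. Change Detection

Consider the observations of node $i$ since the last restart. Every window of $m$ consecutive observations, with empirical distribution function $\hat F$, gives the band
$$\arcsin\sqrt{\hat F(x)}\ \pm\ 4\sqrt{\lambda/m}.$$
Let $\vartheta_i^+(x)$ be the minimum of $\pi/2$ and all upper endpoints. Let $\vartheta_i^-(x)$ be the maximum of 0 and all lower endpoints.

If $\vartheta_i^-(x)>\vartheta_i^+(x)$ for some $i$ and $x$, the policy *restarts*, discarding the observations of all nodes. The *optimistic profile* is $\tilde F_i=\sin^2\vartheta_i^+$.

### C. Online Data Placement

Fix $\rho\in(0,1]$ and put $\theta=\rho/8$. For $0<\sigma\le\theta$, call a pair $(S,j)\in\mathcal S_t\times[N]$ *$\sigma$-good* for a profile $G$ if
$$\ell_G(S)-\theta g_G(S,j)\le\ell_G(S')-\sigma g_G(S',j')+1/T\quad\text{for all }S'\in\mathcal S_t,\ j'\in[N].\tag{2}$$
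A minimizer of the left side is $\theta$-good. Smaller values of $\sigma$ allow approximate optimization.

Exploration uses $\Lambda=\lceil\log_2T\rceil+1$ *lanes*. Lane $l\in\{0,\ldots,\Lambda-1\}$ divides time into blocks of $2^l$ slots. At the start of each block, it draws a fresh uniformly random *target* node.

**Algorithm 1: Spare-Chunk Data Placement (SC-DP).** In each slot $t$:

1. Receive the request, and select a $\sigma$-good pair $(S_t,j_t)$ for $\tilde F$.
2. Using fresh randomness, choose the spare:
   - with probability $\rho/2$, the node $j_t$;
   - with probability $\rho/2$, the target of a uniformly random lane;
   - otherwise, no node.
3. Contact $S_t$ and the spare, and record their latencies.
4. Update the bands, and restart if they cross.

*Remark 1:* The first use of the spare hedges against estimation error. The second searches for changes and never increases latency. Short blocks find large changes, and long blocks find small ones.

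### D. Regret Analysis

Throughout, $C$ and $c$ denote positive absolute constants.

*Lemma 1 (Quadratic Stability):* Let $(S,j)$ be $\sigma$-good for $G$. For every profile $F$ and every feasible $S'$,
$$\ell_F(S)-\frac\rho2\,g_F(S,j)-\ell_F(S')\le C\Big(\frac{\kappa\lambda}{\sigma}\sum_{i=1}^N d(F_i,G_i)^2+\frac1T\Big).$$

After $m$ samples, the squared estimation error is about $1/m$. The lemma therefore replaces the usual sum $\sum m^{-1/2}$ by a harmonic sum.

*Theorem 1:* In the model of Section IV, SC-DP uses a spare with probability at most $\rho$ in each slot, and
$$R(T)\le\frac{C\kappa N\gamma\lambda^4}{\rho\sigma}.$$
With exact minimization in Step 1, this gives $R(T)=O(\kappa N\gamma\lambda^4/\rho^2)$.

*Remark 2:* For fixed $\rho$, the regret per change is polylogarithmic in $T$. By (1), gradual drift gives $\tilde O(\kappa N(1+V^{2/3}T^{1/3}))$. For MDS codes with $n=k$, the bound does not depend on the code width.

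Theorem 1 makes no claim about running time. The next theorem does, for the placement problem closest to [1].

*Theorem 2:* Suppose that all requests are unconstrained and MDS, with $n=k$.

1. SC-DP can be implemented with $\sigma=\theta/(3k)$ in time $N^{O(1)}T^{O(1/\rho^2)}$. Its regret is then $O(kN\gamma\lambda^4/\rho^2)$.
2. Unless NP = RP, no policy without a spare runs in time polynomial in $N$ and $T$ and has regret $N^{O(1)}T^{1-\Omega(1)}$. This holds even for stationary latencies.

*Remark 3:* The exponent in part 1 is large. The statement is a complexity separation, and we do not claim that this implementation is practical.

## VI. Performance Limits

### A. Independent Nodes

*Theorem 3:* Let $N\ge48n$ and $\gamma\ge2$. For every policy, each bound below holds on some instance with a fixed MDS request and at most $\gamma-1$ changes.

1. For unconstrained requests with $n=k$, a policy without a spare has $R(T)\ge c\min\{T,\sqrt{N\gamma T}\}$.
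2. For the same requests, a policy allowed a spare in every slot has $R(T)\ge c\min\{T,N\gamma\}$.
3. For any $k\le n$, put $r=n-k+1$. If $T\ge r^2N\gamma$, there is a feasible family on which a policy allowed a spare in every slot has $R(T)\ge c\,rN\gamma$.

In this range and for fixed $\rho$, the minimax regret for MDS requests is therefore $\tilde\Theta((n-k+1)N\gamma)$.

### B. Correlated Nodes

*Theorem 4:* Let $N=2k$, with an unconstrained MDS request and $n=k$. Allow latencies within a slot to be correlated. Every policy that contacts at most $2k-1$ nodes per slot has regret at least $c\sqrt T$ on some instance that is i.i.d. across slots.

## VII. Conclusion

With independent latencies, one occasional spare chunk lets a learning policy match an informed policy that has no spare, up to $\tilde O(\kappa N)$ total latency per calm period. This holds for all linear codes and all placement constraints.

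We have not determined the best dependence on $\rho$, the best logarithmic factor, or the best $\kappa$ for non-MDS codes. Efficient selection beyond Theorem 2 remains open here, as does the case in which late requests are cancelled before their latencies are observed.

## Appendix A: Proof of Lemma 1

Fix a request, a profile and feasible sets $S,S'$. At level $x\in[0,1]$, say that node $i$ has *arrived* if $\xi_i=\mathbf 1\{X_i\le x\}$ equals 1. Let $h$ be $k$ minus the rank of the arrived vectors of $S$. Define $h'$ likewise for $S'$. One further arrival lowers each of $h,h'$ by zero or one.

Let $g_x(S,j)$ be the probability that $S+j$ is decodable at level $x$ but $S$ is not. Then $g(S,j)=\int_0^1g_x(S,j)\,dx$. Define
$$w(x)=\operatorname*{avg}_{j\in S'\setminus S}g_x(S,j)+\operatorname*{avg}_{j\in S\setminus S'}g_x(S',j),\qquad W=\max_jg(S,j)+\max_jg(S',j),$$
with empty averages equal to zero. Thus $\int w\le W$. Finally, put
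$$p_{01}=\Pr(h=0,h'=1),\qquad p_{10}=\Pr(h=1,h'=0),\qquad p=p_{01}+p_{10}.$$

### A. Exchange Inequalities

*Lemma 2:* At every level, the following inequalities hold, also with $S$ and $S'$ interchanged:

- (a) $p\le\kappa w$;
- (b) $\Pr(h\ge2,h'=0)\Pr(h\le1)\le\kappa w$;
- (c) $\Pr(h\le1,h'\ge2)\Pr(h'=0)\le\kappa w$.

*Proof for MDS requests:* Put $r=n-k+1$ and $m=|S\setminus S'|$. Let $Z$, $Z'$ and $\alpha$ count the arrivals in $S$, $S'$ and $S\setminus S'$. Then $Z\le Z'+\alpha$, and $\alpha$ is independent of $Z'$. Write $q_a=\Pr(Z'=a)$. The events bounded below are empty if $m=0$, so assume $m\ge1$. The second average in $w$ equals
$$w'=q_{k-1}\,\mathbb E\alpha/m.$$

On $\{h=0,h'=1\}$ we have $Z'=k-1$ and $\alpha\ge1$. At most $r-1$ nodes of $S$ are missing, so $m\le\alpha+r-1\le r\alpha$. Markov's inequality gives $p_{01}\le rw'$. Adding the symmetric bound proves (a).

On $\{h\le1,h'\ge2\}$ we have $k-1-\alpha\le Z'\le k-2$ and $m\le\alpha+r$. A sum of independent Bernoulli variables has a log-concave mass function. Hence
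$$q_aq_b\le q_{k-1}\,q_{a+b-k+1}\qquad(a\le k-1\le b).$$
Fix $\alpha$. Sum this over the $\alpha$ possible values of $a$, and over the at most $r+1$ values $b\in[k-1,n]$. The sum is at most $\min\{\alpha,r+1\}\,q_{k-1}$. When $m\le\alpha+r$, we have $m\min\{\alpha,r+1\}\le(2r+1)\alpha$. Therefore
$$\Pr(h\le1,h'\ge2)\Pr(h'\le1)\le(2r+1)w'.$$
This implies (c), and its mirror image implies (b).

*Proof for arbitrary linear codes:* Put $\Sigma=\sum_{j\in S'\setminus S}g_x(S,j)$, and define $\Sigma'$ symmetrically. Then $\Sigma+\Sigma'\le nw$.

If $h=1$ and $h'=0$, some arrived vector of $S'$ lies outside the hyperplane spanned by the arrived vectors of $S$. Its node is not in $S$. Thus $p_{10}\le\Sigma$, and likewise $p_{01}\le\Sigma'$. This proves (a).

Let $D_if$ be the change in a function $f$ when $\xi_i$ goes from 0 to 1. The martingale decomposition gives the standard identity
$$\operatorname{Cov}(f,y)=\sum_iF_i(1-F_i)\,\mathbb E\big[\mathbb E(D_if\mid\xi_{<i})\,\mathbb E(D_iy\mid\xi_{<i})\big].$$
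Take $f=\mathbf 1\{h\ge2,h'=0\}$ and $y=\mathbf 1\{h\le1\}$. Since $fy=0$ and $0\le D_iy\le1$,
$$\mathbb Ef\,\mathbb Ey\le\sum_iF_i\Pr(D_if=-1)=\mathbb E\,\#\{i:\xi_i=1,\ D_if=-1\}.$$
If some $i$ is counted, then $(h,h')=(1,0)$, and deleting $i$ lowers the rank of the arrived part of $S$. At most $k-1$ nodes have this property. So $\mathbb Ef\,\mathbb Ey\le(k-1)p_{10}$, which proves (b). The mirror image also gives
$$\Pr(h=0,h'\ge1)\Pr(h'\le1)\le kp_{01}.\tag{3}$$

By (3), the part of (c) with $h=0$ is at most $kp_{01}$. For the other part, let $B_l$ be the event that $h=1$, $h'\ge2$, and $v_l$ is outside the span of the arrived vectors of $S$.

Take a sample with $h=1$ and $h'\ge2$, and an independent sample with $h'=0$. Some $l\in S'$ has arrived in the second sample while $B_l$ holds in the first. Moreover, $\Pr(\xi_l=1,h'=0)\le F_l\Pr(h'\le1)$. Hence
$$\Pr(h=1,h'\ge2)\Pr(h'=0)\le\Pr(h'\le1)\sum_{l\in S'}F_l\Pr(B_l).$$

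For $l\notin S$, we have $F_l\Pr(B_l)\le g_x(S,l)$. For $l\in S$, the event $B_l$ forces $\xi_l=0$. Changing this bit to 1 yields a configuration with $h=0$ and $h'\ge1$ in which deleting $l$ raises $h$. The set of these configurations has probability at least $F_l\Pr(B_l)$, and each configuration arises for at most $k$ nodes $l$. The terms with $l\in S$ therefore sum to at most $k\Pr(h=0,h'\ge1)$.

Using (3) again, the left side of (c) is at most $\Sigma+(k+k^2)p_{01}\le2nk^2w$. ∎

### B. Sensitivity of a Comparison

Let $\nabla$ denote the gradient with respect to the $N$ angles at a fixed level. The $i$th partial derivative of $\mathbb Ef$ is $2\sqrt{F_i(1-F_i)}\,\mathbb ED_if$. Bessel's inequality for the standardized bits gives
$$\|\nabla\mathbb Ef\|^2\le4\,\mathbb Ef^2.\tag{4}$$

We also need a level-one inequality, which we prove by the entropy method of [16]. Suppose that an event $E$ has probability $\varphi>0$, and has probability at most $M$ after any one bit is set to either value. Then
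$$\|\nabla\varphi\|^2\le8M\varphi\ln(1/\varphi).\tag{5}$$

To see this, let $y_i=\Pr(E\mid\xi_i)/\varphi$ and $K=M/\varphi\ge1$. The squared $i$th derivative is $4\varphi^2\operatorname{Var}y_i$. On $[0,K]$, Taylor's theorem gives $y\ln y-y+1\ge(y-1)^2/(2K)$. So $\operatorname{Var}y_i\le2K\,\mathbb E[y_i\ln y_i]$. Relative entropy with respect to a product measure is superadditive, so $\sum_i\mathbb E[y_i\ln y_i]\le\ln(1/\varphi)$. This proves (5). If $\varphi=0$, the gradient vanishes by (4).

Put $\delta(x)=\Pr(h'=0)-\Pr(h=0)$ and $\Delta=\int\delta=\ell(S)-\ell(S')$.

*Lemma 3:* For every profile,
$$\int_0^1\|\nabla\delta(x)\|\,dx\le C\sqrt{\lambda\,(|\Delta|+\kappa W+1/T)}.$$

*Proof:* Define
$$\varphi=\Pr(h=0,h'\ge2),\qquad\psi=\Pr(h\ge2,h'=0),\qquad\chi=\Pr(h\le1,h'\ge2).$$
Then $\delta=\psi-\varphi+p_{10}-p_{01}$. By (4), the gradient of $p_{10}-p_{01}$ has norm at most $2\sqrt p$. By Lemma 2(a), $\int\sqrt p\le\sqrt{\kappa W}$.

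Consider the event defining $\varphi$. If it holds after a bit is set to 1, then originally $h\le1$ and $h'\ge2$. If it holds after a bit is set to 0, then originally $h=0$ and $h'\ge1$. Thus (5) applies with $M=\chi+p$. Since $\varphi\ln(1/\varphi)\le\min\{1,\lambda\varphi+e^{-\lambda}\}$,
$$\|\nabla\varphi\|^2\le8(\lambda\chi\varphi+p+1/T).\tag{6}$$

We now compare different levels. Decodability is monotone in the level. For $y\le x$, Lemma 2(c) therefore gives
$$\psi(y)\chi(x)\le\Pr(h'(x)=0)\,\chi(x)\le\kappa w(x).$$
For $y>x$, Lemma 2(b) gives
$$\psi(y)\chi(x)\le\psi(y)\Pr(h(y)\le1)\le\kappa w(y).$$
Integrating over both levels yields $\int\psi\int\chi\le2\kappa W$.

Also, $\int\varphi\le\int\psi+|\Delta|+\kappa W$ and $\int\chi\le1$. By the Cauchy–Schwarz inequality,
$$\Big(\int\sqrt{\chi\varphi}\Big)^2\le\int\varphi\int\chi\le|\Delta|+3\kappa W.$$
With (6), this bounds $\int\|\nabla\varphi\|$ as required. The bound for $\psi$ is symmetric. ∎

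### C. From Sensitivity to Stability

Put $\varepsilon^2=\sum_id(F_i,G_i)^2$. Interpolate all angles linearly from $G$, at $s=0$, to $F$, at $s=1$. The interpolated angles are nondecreasing in $x$, so they define profiles. At every level, the velocity has norm at most $\varepsilon$.

By (4), every gain satisfies $|dg_s/ds|\le2\varepsilon\sqrt{g_s}$. Its square root therefore changes by at most $\varepsilon$ along the path. In particular,
$$W_s\le2W_0+4\varepsilon^2,\qquad g_0(S,j)\le2g_1(S,j)+2\varepsilon^2.$$

Let $Q=\max_s|\Delta_s-\Delta_0|$ and $Y=|\Delta_0|+Q+2\kappa W_0+4\kappa\varepsilon^2+1/T$. Lemma 3 and the AM–GM inequality give
$$Q\le C\varepsilon\sqrt{\lambda Y}\le\frac{\sigma}{8\kappa}Y+\frac{2C^2\kappa\lambda\varepsilon^2}{\sigma}.$$
Rearranging, with a new constant $C$,
$$Q\le\tfrac12\big(|\Delta_0|+\sigma W_0\big)+C(\kappa\lambda\varepsilon^2/\sigma+1/T).$$

Put $y=\theta g_0(S,j)+1/T$. Applying (2) to $S'$, and then to $S$ itself, gives
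$$\Delta_0+\sigma\max_{j'}g_0(S',j')\le y,\qquad\sigma\max_{j'}g_0(S,j')\le y.$$
Thus both $\sigma W_0$ and $|\Delta_0|$ are at most $2y-\Delta_0$. It follows that
$$\Delta_1\le\Delta_0+Q\le2y+C(\kappa\lambda\varepsilon^2/\sigma+1/T).$$
Finally, $2y\le(\rho/2)g_1(S,j)+\varepsilon^2+2/T$. This proves Lemma 1. ∎

## Appendix B: Proof of Theorem 1

Fix a partition into $\gamma$ calm intervals. On an interval $I$, let $\vartheta_i$ be the angle function of $F_{i,\min I}$.

*1) Valid Bands:* Give each node a sequence of $T$ independent uniform variables. A contact in slot $t$ consumes the next variable $U$ and returns $F_{i,t}^{-1}(U)$. Let $H$ be the empirical distribution function of $m$ consecutive variables in one sequence.

Bernoulli relative entropy satisfies
$$\mathrm{KL}(\sin^2a\,\|\,\sin^2b)\ge-2\ln\cos(a-b)\ge(a-b)^2.$$
By Chernoff's bound, at a fixed point $u$ the angles of $H(u)$ and $u$ differ by more than $2\sqrt{\lambda/m}$ with probability at most $2e^{-4\lambda}$.

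Apply this on a grid of angular spacing $m^{-1/2}$, which has at most $2\sqrt T$ interior points, and to all of the at most $NT^2$ windows. By monotonicity, there is an event $\mathcal E$ of probability at least $1-1/T$ on which every window has uniform angular error at most $3\sqrt{\lambda/m}$.

For a window of observations inside a calm interval $I$, drift adds at most $|I|^{-1/2}\le m^{-1/2}$ to this error. On $\mathcal E$, the band of such a window therefore contains $\vartheta_i$.

*2) Pieces:* On $\mathcal E$, each run that ends in a restart crosses a boundary between calm intervals. So there are at most $\gamma-1$ restarts. Cut the horizon at restarts and at these boundaries, and call the parts *pieces*. There are at most $2\gamma-1$ pieces on $\mathcal E$, and never more than $T$. Their expected number is thus at most $2\gamma$.

Let $m_i(t)$ count the contacts with $i$ in the current piece before slot $t$. These observations form a window, and the bands have not crossed at the start of slot $t$. Hence, on $\mathcal E$,
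$$\sup_x|\vartheta_i^+(x)-\vartheta_i(x)|^2\le\frac{128\lambda}{m_i(t)+1}.\tag{7}$$
The inequality is trivial when $m_i(t)=0$.

Define the *staleness* $s_i(t)=\sup_x(\vartheta_i(x)-\vartheta_i^+(x))_+$ at the start of slot $t$. It is nondecreasing within a piece, because $\vartheta_i^+$ is a running minimum.

*3) One Slot:* Let $t\in I$. Set $G_i=\tilde F_i$ for $i\in S_t+j_t$, and $G_i=\min\{\tilde F_i,F_{i,\min I}\}$ for other nodes.

Replacing $\tilde F$ by $G$ leaves the left side of (2) unchanged. It cannot lower the right side, because $\ell(S')-\sigma g(S',j')=(1-\sigma)\ell(S')+\sigma\ell(S'+j')$ and latencies have only become stochastically larger. So $(S_t,j_t)$ is $\sigma$-good for $G$.

The conditional expected latency in slot $t$ is at most $\ell_{F_t}(S_t)-(\rho/2)g_{F_t}(S_t,j_t)$. With $\varepsilon_t^2=\sum_id(F_{i,t},G_i)^2$, Lemma 1 gives
$$R(T)\le C+\frac{C\kappa\lambda}{\sigma}\,\mathbb E\sum_t\varepsilon_t^2.\tag{8}$$
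The complement of $\mathcal E$ contributes $O(N)$ to this expectation. On $\mathcal E$,
$$\varepsilon_t^2\le\sum_{i\in S_t+j_t}\frac{256\lambda}{m_i(t)+1}+2\sum_is_i(t)^2+\frac{2N}{|I|}.\tag{9}$$

The last term sums over time to $2N\gamma$. For the first term, each node of $S_t+j_t$ is contacted with conditional probability at least $\rho/2$. Within a piece, the contacts with a node contribute a harmonic sum of at most $1+\ln T$. The first term therefore has expected total $O(N\gamma\lambda^2/\rho)$.

*4) Staleness:* A given lane is used with probability $q=\rho/(2\Lambda)$ in each slot. Put $z_l=256\lambda/(q2^l)$, and let $n_l(t)$ count the nodes with $s_i(t)^2>z_l$.

Call a block of lane $l$ starting at $t$ a *hit* if its target is one of these nodes and the lane is used at least $q2^l/2$ times in the block. For the last block, extend the random choices beyond $T$.

If $n_l(t)>0$, then $q2^l>100$, because $s_i(t)\le\pi/2$. Chebyshev's inequality then shows that the block is a hit with conditional probability at least $n_l(t)/(2N)$.

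On $\mathcal E$, every hit contains the last slot of a piece. Otherwise, for its target $i$, monotonicity and (7) would give $s_i(t)^2\le s_i(t+2^l)^2<z_l$. The expected number of hits in lane $l$ is thus at most $2\gamma$. Consequently,
$$\mathbb E\sum_{t\text{ starts a block of lane }l}n_l(t)\le4N\gamma.\tag{10}$$

Now consider the pairs $(i,t)$ with $z_l<s_i(t)^2\le2z_l$. Let $t'\ge t$ be the next block start in lane $l$. If $t'$ lies in the same piece as $t$, then $i$ is counted in $n_l(t')$, and at most $2^l$ slots lead to this $t'$. Otherwise, $t$ is among the last $2^l$ slots of its piece.

By (10), the expected number of such pairs is at most $6N\gamma2^l$. They contribute $O(N\gamma\lambda/q)$ to $\mathbb E\sum_{i,t}s_i(t)^2$. No squared staleness exceeds $z_0$, and the values at most $z_{\Lambda-1}$ contribute $O(N\lambda/q)$ in total. Summing over the lanes gives
$$\mathbb E\sum_{i,t}s_i(t)^2=O(N\gamma\lambda^3/\rho).$$
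Together with (8) and (9), this proves the theorem. ∎

## Appendix C: Proof of Theorem 2

### A. Polynomial-Time Selection

The bands can be maintained in polynomial time. Write $F_l$ for $\tilde F_l$. These are positive step functions, with at most $NT$ jumps in total. Consider only nodes with nonzero vectors, and assume that there are more than $k$, since otherwise selection is trivial. Put $\beta=\theta/3$, $\sigma=\beta/k$ and $\epsilon=\beta/2$.

*1) Reduction:* Let $(S^*,j^*)$ minimize $\ell-\sigma g$, where we may take $j^*\notin S^*$. We have
$$g(S^*,j^*)=\sum_{i\in S^*}\int(1-F_i)F_{j^*}\prod_{l\in S^*\setminus\{i\}}F_l.$$
Choose $i$ with the largest term. Put $R^*=S^*\setminus\{i\}$, $u^*=\prod_{l\in R^*}F_l$ and $d\mu=[F_i+\beta(1-F_i)F_{j^*}]\,dx$. Then $\mu$ has mass at most 1, and
$$1-\ell(S^*)+\sigma g(S^*,j^*)\le\int u^*\,d\mu.\tag{11}$$

Let $R$ be any $(k-1)$-set avoiding $i$ and $j^*$. Put $S=R+i$, $u=\prod_{l\in R}F_l$ and $W_S=\max_jg(S,j)$. Then
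$$\int(1-F_i)F_{j^*}u\le W_S,\qquad\text{so}\qquad\int u\,d\mu\le1-\ell(S)+\beta W_S.\tag{12}$$

*2) A Different Set Provides a Good Spare:* Suppose that $R\ne R^*$, and put $m=|R\setminus R^*|$. At a fixed level, let $a$, $b$ and $f$ be the products of the $F_l$ over $R\setminus R^*$, $R^*\setminus R$ and $R\cap R^*$.

For $j\in R^*\setminus R$, we have $g_x(S,j)\ge F_iF_j\,u\sum_{l\in R}(1/F_l-1)$. By AM–GM, the average of these $F_j$ is at least $b^{1/m}$, and
$$\sum_{l\in R}(1/F_l-1)\ge m(a^{-1/m}-1)+(1-f)\ge a^{-1/m}(1-a)+(1-f).$$
Both $a(b/a)^{1/m}$ and $b^{1/m}$ are at least $\min\{a,b\}$. Since $u=fa$ and $u^*=fb$, the average of $g_x(S,j)$ is at least
$$F_i\,f\min\{a,b\}\,[(1-a)+a(1-f)]=F_i(1-u)\min\{u,u^*\}.$$
Together with (12) and $2\beta+\beta^2\le\theta$, this gives
$$\int\big[u+\beta(1-u)\min\{u,u^*\}\big]\,d\mu\le1-\ell(S)+\theta W_S.\tag{13}$$

*3) A Short List of Weights:* For a weight function $\hat u$, define
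$$\Phi=u-u^*-\hat u\ln(u/u^*)+\beta(1-u)\min\{u,u^*\}.$$
We construct $\hat u$, independently of $u$, such that $\int\Phi\,d\mu\ge-1/(2T)$. Let $x_0$ be the first level at which $u^*\ge1-\epsilon$.

On $[x_0,1]$, take $\hat u=1-\epsilon$. If $u\ge u^*$, then $\hat u\ln(u/u^*)\le u-u^*$, so $\Phi\ge0$. If $y=u^*-u>0$, then $\ln(u^*/u)\ge y+y^2/2$ and $1-u\ge y$. Hence
$$\Phi\ge y\,[-\epsilon+(1-\epsilon)y/2+\beta u]\ge y(\beta u^*-\epsilon)\ge0.$$

On $[0,x_0)$, any weight with $0\le\hat u\le u^*$ satisfies
$$\Phi\ge(1+\epsilon^2/12)\,\hat u-u^*.\tag{14}$$
This is clear if $\hat u=0$. Otherwise, with $s=u/\hat u$,
$$\Phi\ge\hat u-u^*+\hat u(s-1-\ln s)+\beta(1-u)\min\{u,\hat u\}.$$
If $|s-1|\ge\epsilon/2$, then $s-1-\ln s\ge\epsilon^2/12$. If not, then $1-u\ge\epsilon/2$ and $\min\{u,\hat u\}\ge\hat u/2$. Either case gives (14).

Parametrize $[0,x_0)$ by $z=\mu([x,x_0))$. The region under $u^*$ becomes a downward-closed subset of $[0,1]^2$, of some area $J$. Put $\eta=\epsilon^2/30$. Use the grid whose coordinates are the powers of $1-\eta$ in $[1/(8T),1]$. Let $\hat u$ be the upper boundary of the union of all rectangles $[0,z]\times[0,y]$ inside the region with $(z,y)$ on this grid.

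Every point of the region with both coordinates at least $1/(4T)$ lies in this union after scaling by $1-\eta$. The union thus has area at least $(1-\eta)^2(J-1/(2T))$. Since $(1+\epsilon^2/12)(1-\eta)^2\ge1$, inequality (14) gives $\int\Phi\,d\mu\ge-1/(2T)$.

*4) The Search:* Enumerate $i$, $j^*$, $x_0$ and all monotone staircases on the grid. The grid has side $O(\eta^{-1}\ln T)$, so there are $N^{O(1)}T^{O(1/\rho^2)}$ choices. For each choice, let $R$ consist of the $k-1$ nodes outside $\{i,j^*\}$ with the largest scores $\int\hat u\ln F_l\,d\mu$. Among all resulting sets $R+i$ and all spares, return the pair that minimizes $\ell-\theta g$.

For the correct choice, $\int\hat u\ln(u/u^*)\,d\mu\ge0$. If $R\ne R^*$, then (13) and Step 3 give
$$1-\ell(S)+\theta W_S\ge\int u^*\,d\mu-\frac1{2T}.$$
If $R=R^*$, the same inequality follows from (12). By (11), the returned pair is $\sigma$-good. The unused slack $1/(2T)$ allows the scores and objective values to be computed to inverse-polynomial accuracy. Theorem 1 now proves part 1.

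### B. Hardness Without a Spare

Finding a $k$-clique in a regular graph is NP-hard, by complementation from independent set in cubic graphs [17]. Let the graph have edges $e_1,\ldots,e_m$, and put $\zeta=1/(km)$. Its vertices are the storage nodes.

Starting at 0, lay out consecutive intervals $I_1,\ldots,I_m$ of lengths $(1+\zeta)^{k(m+1-l)}/(3m)$. Their total length is at most $e/3<1$. On $I_l$, set
$$F_v=(1+\zeta)^{\,l-m-1+\mathbf 1\{v\in e_l\}},$$
and set $F_v=1$ after the last interval. These are distribution functions. For a $k$-set $S$ spanning $e(S)$ edges, regularity gives
$$1-\ell(S)=\text{const}+\frac1{3m}\sum_l(1+\zeta)^{|S\cap e_l|}=\text{const}'+\frac{\zeta^2e(S)}{3m}.$$

If a $k$-clique exists, every other $k$-set loses at least $\zeta^2/(3m)$ per slot. For a suitable $T$ polynomial in $N$, regret $N^{O(1)}T^{1-\Omega(1)}$ forces the policy to select a clique with probability at least $1/2$. Simulating the policy and checking its selections gives NP = RP. ∎

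## Appendix D: Proofs of Theorems 3 and 4

*Lemma 4:* Let $N\ge48n$. Make each node *good* independently with probability $n/N$, and *bad* otherwise. Suppose that the good latency law has relative entropy at most $K$ from the bad one. Consider a policy that contacts at most $2n$ nodes per slot. In each of the first $\lceil c_0N/(nK)\rceil$ slots, the number $\mathsf G$ of good nodes contacted satisfies $\mathbb E\mathsf G\le n/8$. Here $c_0>0$ is an absolute constant.

*Proof:* Put $m=\lfloor1/(288K)\rfloor$. Let $B_i$ be the event that node $i$ is contacted in slot $t$, or more than $m$ times before slot $t$. This event depends on the type of $i$ only through its first $m$ samples. Pinsker's inequality gives $\Pr(B_i\mid i\text{ good})\le\Pr(B_i)+1/24$.

Counting contacts gives $\sum_i\Pr(B_i)\le2n+2n(t-1)/(m+1)$. This is at most $N/12$ when $t-1\le c_0N/(nK)$ and $c_0$ is small enough. Therefore $\mathbb E\mathsf G\le(n/N)(N/12+N/24)=n/8$. ∎

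*Proof of Theorem 3:* Use $\gamma-1$ phases of the length given by Lemma 4, truncated at $T$. Draw the types afresh in each phase, so that earlier phases reveal nothing about them. In any remaining slots, all latencies equal 1 and the regret is zero. It suffices to bound the regret averaged over the types.

All latencies lie in $\{0,1\}$. Let $\mathsf G^*$ be the minimum of $n$ and the number of good nodes. A binomial variable with integer mean has that mean as its median. So $\Pr(\mathsf G^*=n)\ge1/2$ and $\mathbb E\mathsf G^*\ge n/2$. We may assume that a policy allowed a spare always uses one. Relative entropies in parts 1 and 3 are bounded by $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$.

*Part 1.* Put $\delta=\min\{1/2,\sqrt{N\gamma/T}\}$. Bad nodes have latency 0 with probability $e^{-1/n}$, and good nodes with probability $e^{-(1-\delta)/n}$. We may take $K=5\delta^2/n$, so the phases cover $\Omega(T)$ slots. The regret in each of these slots is
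$$\mathbb E\big[e^{-1+\delta\mathsf G^*/n}-e^{-1+\delta\mathsf G/n}\big]\ge\frac{\delta}{en}\,\mathbb E(\mathsf G^*-\mathsf G)\ge\frac\delta8.$$

*Part 2.* Good nodes always have latency 0. Bad nodes have latency 0 with probability $e^{-12/n}$. Thus $K=12/n$, and a phase lasts $\Omega(N)$ slots. The benchmark has latency 0 with probability at least $1/2$.

By Markov's inequality, $\Pr(\mathsf G\ge n/2)\le1/4$. If $\mathsf G<n/2$, the contacted bad nodes split into two groups, each of size at least $n/4$. For the policy to have latency 0, one group must have no slow node. This has probability at most $2e^{-3}<1/8$. The regret per slot is therefore at least $1/8$.

*Part 3.* Fix $k-1$ nodes with latency 0. A set is feasible if it consists of these nodes and any $r$ others. Apply Lemma 4 to the other $N-k+1\ge48r$ nodes, with $r$ in place of $n$.

Put $a=1/(100r)$ and $\delta=8/r$. Bad nodes have latency 1 with probability $e^{-a}$, and good nodes with probability $e^{-a(1+\delta)}$. We may take $K=2a\delta^2$, so a phase lasts $\Omega(Nr^2)$ slots. Since $a\delta\mathsf G^*\le0.08$, the regret per slot is
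$$\mathbb E\big[e^{-a(r+1+\delta\mathsf G)}-e^{-a(r+\delta\mathsf G^*)}\big]\ge ae^{-ar}\,\mathbb E\big[0.9\,\delta\mathsf G^*-\delta\mathsf G-1\big]\ge a.$$
Summing over the phases gives $\Omega(rN\gamma)$. ∎

*Proof of Theorem 4:* Split the nodes into two groups of size $k$. All nodes in the first group have latency $1/2$. All nodes in the second share one Bernoulli latency $Y$, with mean $1/2+\epsilon$ or $1/2-\epsilon$, where $\epsilon=1/(8\sqrt T)$.

A set that omits a node of the second group has latency at least $1/2$. Any other set of at most $2k-1$ nodes omits a node of the first group, and so has latency at least $Y$. Thus every slot has nonnegative expected regret under both means, and each choice loses at least $\epsilon$ under one of them.

By Pinsker's inequality, the two laws of the full history have total variation distance at most $3/8$. The two regrets therefore sum to at least $5\epsilon T/8=\Omega(\sqrt T)$. ∎
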